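# Sharp Bounds for Federated Averaging on Single-Index Models and a Phase Transition in the Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Glasgow, Yuan and Ma showed that the worst-case convex rate of Federated Averaging (FedAvg) is limited by the *iterate bias*, the gap between the mean SGD trajectory and the gradient descent trajectory. We determine how much this bias can help in a standard non-convex problem: learning a Gaussian single-index model with one neuron, the square loss, homogeneous clients and fresh samples. For every label distribution with sub-Weibull tails, we find the exact polynomial exponent of the sample complexity of FedAvg with a bounded number of local steps.

If the information exponent is $k$ and the generative exponent is $k^\star\ge2$, the complexity in dimension $d$ is $d^{\min\{k-1,k^\star\}+o(1)}$, compared with $d^{k-1+o(1)}$ for synchronous SGD. Two local steps attain this bound. No fixed number of local steps, step size, or bounded activation with bounded derivative improves its exponent.

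The gain appears through a phase transition in the number of clients. For example, when $k=\infty$, FedAvg succeeds in $O(d^{k^\star/2}\log d)$ rounds with $O(d^{k^\star/2})$ clients, but needs $\exp(d^{\Omega(1)})$ rounds with $d^{k^\star/2-\varepsilon}$ clients. The proofs rest on matching bounds for the component of the iterate bias that points toward the hidden direction.

## 1 Introduction

In Federated Learning, $M$ clients train a common model and communicate only occasionally. The standard algorithm is Federated Averaging (FedAvg, or Local SGD; McMahan et al., 2017). In each of $R$ rounds, every client takes $K$ steps of SGD and a server averages the results. We consider homogeneous clients that use each sample once, so a run consumes $N=MKR$ samples.

In the convex theory, local steps save communication at some cost in accuracy. Glasgow, Yuan and Ma (2022) determined that cost and traced it to the iterate bias, which no amount of averaging removes. They also observed that their lower bound sits poorly with the performance of FedAvg in practice, and suggested viewing the iterate bias as an implicit bias.

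The iterate bias depends on the distribution of the gradient noise. It can therefore carry information that the population loss does not contain. This leads to our question:

*How much can FedAvg learn from its iterate bias, and how many clients does it need to do so?*

We answer it for Gaussian single-index models, in which the label $y$ depends on $x\sim\mathcal N(0,I_d)$ only through $\langle\theta,x\rangle$ for an unknown unit vector $\theta$. The clients train a neuron with activation $\sigma$ on the loss $\frac12(y-\sigma(\langle w,x\rangle))^2$. As is usual for these models, the shared iterate is kept on the unit sphere.

> **Algorithm 1 (FedAvg).** Draw $w^{(0)}$ uniformly from the unit sphere. For $i=0,\dots,R-1$:
>
> 1. Each client sets $w_0=w^{(i)}$. For $t=0,\dots,K-1$ it draws a fresh sample $(x,y)$ and sets
> $$w_{t+1}=w_t+\eta\,a\,x,\qquad a=\big(y-\sigma(\langle w_t,x\rangle)\big)\,\sigma'(\langle w_t,x\rangle).$$
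> 2. The server averages the $M$ vectors $w_K$ and normalizes the average to obtain $w^{(i+1)}$.

With $K=1$, this is projected synchronous SGD with batch size $M$.

Our first contribution is the exact sample exponent of Algorithm 1 (Theorems 3.1 and 4.1). It depends on the information exponent $k$ and the generative exponent $k^\star\le k$, both defined in Section 2.

**Table 1. Samples needed to correlate with $\theta$, up to factors $d^{o(1)}$.** Bold entries are the new matching upper and lower bounds. For $k=\infty$, read $d^{k-1}$ as "at least $\exp(d^{\Omega(1)})$".

| Model | Synchronous SGD | FedAvg | Best known polynomial-time method for the class |
|---|---|---|---|
| $k=1$ | $d$ | $d$ | $d$ |
| $k^\star=1<k$ | $d^{k-1}$ | $\mathbf{d^{\,2-1/(k-1)}}$ | $d$ |
| $k^\star\ge2$ | $d^{k-1}$ | $\mathbf{d^{\,\min\{k-1,\,k^\star\}}}$ | $d^{k^\star/2}$ |
| Source | Ben Arous et al. (2021); Theorem 3.2 | Theorems 3.1 and 4.1 | Damian et al. (2024) |

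Thus communicating at every second step lowers the exponent exactly when $k\ge k^\star+2$. Three examples illustrate the gain:

- For the Hermite link $\mathrm{He}_3$, the complexity drops from $d^2$ to $d^{3/2}$.
- For $\mathrm{He}_k$ with even $k\ge4$, it drops from $d^{k-1}$ to $d^2$.
- For the mixture of regressions $y=\pm\langle\theta,x\rangle$ with a uniform random sign, it drops from superpolynomial to $d^2$.

Our second contribution is a threshold in the number of clients (Theorem 3.2). Suppose $k^\star\ge2$ and $k\ge k^\star+2$.

*With order $d^{k^\star/2}$ clients, FedAvg obtains the full gain. With polynomially fewer clients, its exponent is no better than that of synchronous SGD.*

### 1.1 Related Work

**Analysis of FedAvg.** Convex rates were established by Stich (2019), Khaled et al. (2020) and Woodworth et al. (2020), and shown to be sharp by Glasgow et al. (2022). Woodworth et al. (2021) give algorithm-independent bounds, and Patel et al. (2026) give recent heterogeneous ones. Dieuleveut et al. (2020) and Mangold et al. (2025) expand the stationary bias of SGD and FedAvg in order to cancel it.

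**Benefits of local steps.** Lin et al. (2020) observed that Local SGD can generalize better than large-batch SGD. The closest explanation in spirit is that of Gu et al. (2023). They show that, near a manifold of minimizers, local steps strengthen the noise-induced drift without strengthening the diffusion. We use the same principle in the high-dimensional search phase, where it determines a sample complexity. Collins et al. (2022) obtain representation learning from local steps through heterogeneity, which is absent here.

**Single-index models.** Ben Arous et al. (2021) showed that the information exponent governs online SGD with small steps. Barzilai and Shamir (2026) prove lower bounds for SGD without projection. Averaging gradients over perturbed weights improves the complexity to $d^{k/2}$ (Damian et al., 2023, following Biroli et al., 2020). Damian et al. (2024) introduced the generative exponent and identified $d^{k^\star/2}$ as the threshold for statistical-query and low-degree methods.

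Gradient methods can escape the information exponent by transforming the label nonlinearly. Known ways to do this are:

- reusing samples (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024);
- changing the loss or the gradient oracle (Joshi et al., 2024; Chen et al., 2025);
- updating two layers in turn on the same sample (Tsiolis et al., 2025).

We take the idea of an implicit label transformation from these works. In Algorithm 1, however, each sample contributes one ordinary square-loss gradient. The transformation is produced by the next step, on an independent sample, and this leads to different exponents.

### 1.2 Organization and Notation

Section 2 states the bounds on the iterate bias and gives the intuition. Section 3 contains the lower bounds for FedAvg, and Section 4 the upper bound. Complete proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathrm{He}_j$ for the monic Hermite polynomials. Constants may depend on the label distribution, $\sigma$, $K$ and $\varepsilon$. They never depend on $d,\eta,M$ or $R$. Throughout, $d$ is sufficiently large.

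## 2 Setup and Technical Overview: The Signal in the Iterate Bias

Let $z=\langle\theta,x\rangle$. The conditional law of $y$ given $x$ depends only on $z$, and does not change with $d$.

**Assumption 1.** The label $y$ is not independent of $z$, and $\|y\|_p\le Cp^C$ for all $p\ge1$.

**Assumption 2.** The activation $\sigma$ is a fixed nonconstant $C^1$ function, and $\sigma$ and $\sigma'$ are bounded.

The information exponent and the generative exponent are
$$k=\min\{j\ge1:\mathbb E[y\,\mathrm{He}_j(z)]\ne0\},\qquad k^\star=\min\{j\ge1:\mathbb E[\mathrm{He}_j(z)\mid y]\not\equiv0\}.$$
We have $k^\star\le k$. Also $k^\star<\infty$, because the Gaussian law is determined by its moments. We allow $k=\infty$, in which case terms such as $m^{k-1}$ with $|m|<1$ are zero. Define
$$n=\begin{cases}d^{1/2}&k=1,\\ d^{\,1-1/(2k-2)}&k^\star=1<k,\\ d^{\,\min\{k-1,k^\star\}/2}&k^\star\ge2.\end{cases}\tag{1}$$
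The FedAvg column of Table 1 is $n^2$.

For a unit vector $w\neq\pm\theta$, let $m=\langle w,\theta\rangle$ be its *overlap*. Let $v=(\theta-mw)/\sqrt{1-m^2}$ be the unit tangent pointing toward $\theta$.

**Definition.** The *drift* of $K$ local steps started at $w_0=w$ is $D(m)=\langle\mathbb Ew_K,v\rangle$.

The drift is the tangential progress of gradient descent plus the tangential component of the iterate bias. When $k=\infty$, the population loss depends only on $\|w\|$, so the drift consists entirely of iterate bias.

### 2.1 Sharp Bounds on the Drift

**Theorem 2.1 (Upper bound on the drift).** Let Assumptions 1 and 2 hold, and fix $K$. For every $\eta>0$ and $|m|\le\frac12$,
$$|D(m)|\le C\eta\left(\mu^{k-1}+\bar\eta\,\mu^{k^\star-1}\right),\qquad \mu=|m|+d^{-1/2},\quad\bar\eta=\min\{\eta,d^{-1/2}\}.$$
The second term is absent if $K=1$.

A sinusoidal neuron attains this bound at $\eta\asymp d^{-1/2}$, for every label distribution.

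**Theorem 2.2 (Lower bound on the drift).** Under Assumption 1, there are constants $b\in\mathbb R$, $\alpha\ne0$, $\kappa,c>0$, $C_0\ge1$ and $m_1\in(0,\frac12)$ with the following property. For
$$\sigma(u)=b+\alpha(\cos u+\sin u),\qquad K=2,\qquad\eta=\frac{\kappa}{|\alpha|\sqrt d},\tag{2}$$
and all $m\in[C_0d^{-1/2},m_1]$,
$$D(m)\ge c\left(d^{-1/2}m^{k-1}+d^{-1}m^{k^\star-1}\right).$$

The mechanism is as follows. The first step moves the iterate by $\eta ax$ and increases its squared norm by about $\eta^2a^2d$. The expected second step is almost radial, so it rescales the first displacement by a factor that depends on the new norm. That factor is a nonlinear function of the first label.

### 2.2 The Threshold from a Continuous Perspective

This subsection is heuristic and is not used in the proofs. Take $\eta\asymp d^{-1/2}$, measure time in rounds, and omit constants. While the overlap is small, it behaves like the solution of
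$$\mathrm dm=\Big(\underbrace{d^{-1/2}m^{k-1}}_{\text{gradient}}+\underbrace{d^{-1}m^{k^\star-1}}_{\text{iterate bias}}-\underbrace{m/M}_{\text{dilution}}\Big)\mathrm dt+\frac{\mathrm dB_t}{\sqrt{dM}}.$$
The last drift term is the usual Itô correction: noise in the other $d-1$ directions dilutes the overlap.

Adding clients weakens the dilution but leaves the iterate bias unchanged. The first two terms exceed the third on the whole range $d^{-1/2}\lesssim m\lesssim1$ precisely when $M\gtrsim n$. In that case the overlap grows at rate at least of order $1/n$. Otherwise it has a barrier to cross.

## 3 Lower Bound Results

In this section Assumptions 1 and 2 hold, and $K\ge1$ and $\varepsilon>0$ are fixed. The step size is arbitrary. It may change between rounds and depend on earlier rounds. We say that FedAvg *fails* if, for some constant $c>0$,
$$\max_{i\le R}|\langle w^{(i)},\theta\rangle|\le d^{-c}\quad\text{with probability }1-o(1).$$

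**Theorem 3.1 (Samples).** If $N\le n^2d^{-\varepsilon}$, then FedAvg fails.

**Theorem 3.2 (Clients).** Suppose that $N\le d^{k-1-\varepsilon}$ if $k<\infty$, or that $N\le\exp(d^{c})$ for a sufficiently small $c>0$ if $k=\infty$. Then FedAvg fails in each of the following cases:

1. $K=1$;
2. $k^\star\ge2$ and $M\le d^{k^\star/2-\varepsilon}$;
3. $k^\star=1$, $k=\infty$ and $M\le d^{1-\varepsilon}$.

### 3.1 Interpretation

Case 1 is the familiar information-exponent barrier, here for all batch sizes and step sizes. Cases 2 and 3 show that local steps do not remove this barrier unless enough clients take them in parallel.

Consider $y=\pm z$, for which $k=\infty$ and $k^\star=2$. With $d^{0.99}$ clients, FedAvg needs $\exp(d^{\Omega(1)})$ rounds. With $Cd$ clients, it needs $O(d\log d)$ rounds, by Theorem 4.1. A polynomial increase in the number of clients therefore gives a superpolynomial speedup. By contrast, the speedup in the convex rates is at most linear in $M$.

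### 3.2 From the Drift to the Lower Bounds

Both theorems follow from one statement, which combines Theorem 2.1 with the dilution effect.

**Proposition 3.3.** For every $\delta>0$ there is $c>0$ with the following property. Let $\Lambda=d^\delta$ and $h\ge1$, and suppose that $m_*:=h\Lambda^5/\sqrt d\le1/\Lambda$. Assume $N\le\exp(d^c)$ and both of the following:

- **(A)** $Nm_*^{2k-2}\le h^2$.
- **(B)** At least one of these holds: $K=1$; $\ Nm_*^{2k^\star-2}\le h^2d$; $\ Mm_*^{k^\star-1}\le h\sqrt d$.

Then $\max_{i\le R}|\langle w^{(i)},\theta\rangle|\le m_*$ with probability $1-o(1)$.

Condition (A) says that there are too few samples to use the gradient. Condition (B) says that the bias is absent, too weak to detect, or weaker than the dilution.

## 4 Upper Bounds for FedAvg with Two Local Steps

**Theorem 4.1.** Under Assumption 1, run Algorithm 1 with the parameters (2). There are constants $L,L',p_0>0$ such that, for
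$$M=\lceil Ln\rceil,\qquad R=\lceil L'n\log d\rceil,$$
we have $\langle w^{(R)},\theta\rangle\ge m_1/2$ with probability at least $p_0$. In particular, $N=O(n^2\log d)$.

The constants $b,\alpha,\kappa$ depend on the label distribution, but not on $d$ or $\theta$. A constant number of repetitions gives both high accuracy and high confidence.

**Corollary 4.2.** For every $\varepsilon>0$ there is a constant $J$ with the following property. Form the matrix whose columns are the outputs of $J$ independent runs. Its top left singular vector $\hat\theta$ satisfies $|\langle\hat\theta,\theta\rangle|\ge1-\varepsilon$ with probability at least $1-\varepsilon$.

For $k>k^\star\ge2$, the critical number of clients equals the total number of samples used by the best known polynomial-time methods. FedAvg uses the square of that number of samples, up to a logarithmic factor.

## 5 Conclusion

Through its iterate bias, FedAvg recovers the hidden direction of every single-index model satisfying Assumption 1 in polynomial time, even when the population loss does not depend on that direction. We determined the exact sample exponent and located a threshold in the number of clients.

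The lower bounds concern the server iterates of Algorithm 1, with one neuron and fixed $K$. They do not cover wide networks, server momentum, or a number of local steps that grows with $d$.

## Appendix A. Proofs of the Bounds on the Drift

Let $\mathbb E_0$ denote expectation when $y$ keeps its marginal law but is independent of $x$. Write $j=k^\star$. Given a unit vector $w$, put
$$u=\langle w,x\rangle,\qquad\xi=\langle v,x\rangle,\qquad V=\|x\|^2-u^2.$$
Any fixed positive or negative moment of $V/d$ is bounded for large $d$. Assumption 2 gives $|a|\le C(1+|y|)$.

### A.1 A Moment-Matching Lemma

**Lemma A.1.** Let $|m|\le\frac12$. Let $\Theta(y,u,V)$ be measurable and $j$ times continuously differentiable in $V$, with
$$|\partial_V^i\Theta|\le C d^{-i}\,(1+|y|+|u|+d/V)^{C}\qquad(0\le i\le j).$$
Let $u'\sim\mathcal N(0,1)$ and $\chi^2\sim\chi^2_{d-2}$ be independent of each other and of $(y,z)$. Then
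$$\mathbb E\Theta-\mathbb E_0\Theta=O(\mu^j),\tag{3}$$
$$\mathbb E[\Theta\xi]=\frac{m^{j-1}}{(j-1)!}\,\mathbb E\big[\Theta(y,u',\chi^2)\,\mathrm{He}_{j-1}(u')\,\mathrm{He}_j(z)\big]+O\big(\mu^j+\mu^{j-2}d^{-1/2}\big).\tag{4}$$
In particular, $\mathbb E[\Theta\xi]=O(\mu^{j-1})$.

*Proof.* Let $f_m$ be the density of $\mathcal N(0,1-m^2)$. Given $(y,z)$, the variable $u$ has density $f_m(u-mz)$. Moreover,
$$\xi=\frac{z-mu}{\sqrt{1-m^2}},\qquad V=\xi^2+\chi^2,$$
with $\chi^2$ independent of $(y,z,u)$. For fixed $(y,u,\chi^2)$, define
$$G(z)=\Theta(y,u,\xi^2+\chi^2)\,f_m(u-mz).$$
Then $\mathbb E\Theta=\mathbb E\int G(z)\,du$ and $\mathbb E[\Theta\xi]=\mathbb E\int\xi\,G(z)\,du$. The same formulas give the null expectations when $z$ is replaced by an independent standard Gaussian $\tilde z$.

Each $z$-derivative of $f_m(u-mz)$ gives a factor $m$ times a polynomial. Taking $i$ derivatives of the first factor gives terms $\partial_V^l\Theta$ with $l\ge i/2$, multiplied by polynomials in $\xi$. Hence
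$$\mathbb E_{\chi^2}\int(1+|u|)\,|G^{(i)}(z)|\,du\le C\mu^i(1+|y|+|z|)^C\qquad(i\le j).$$
We may therefore replace $G$ by its Taylor polynomial of degree $j-1$ at $0$, with error $O(\mu^j)$ in all four expectations.

By the definition of $k^\star$, we have $\mathbb E[z^i\mid y]=\mathbb E\tilde z^i$ for $i<j$, and $\mathbb E[z^j\mid y]-\mathbb E\tilde z^j=\mathbb E[\mathrm{He}_j(z)\mid y]$. This proves (3). Since $\mathbb E_0[\Theta\xi]=0$ by symmetry in $\xi$, it also gives
$$\mathbb E[\Theta\xi]=\frac{\mathbb E\big[\mathrm{He}_j(z)\int G^{(j-1)}(0)\,du\big]}{(j-1)!\sqrt{1-m^2}}+O(\mu^j).$$
The terms of $G^{(j-1)}(0)$ in which a derivative falls on $\Theta$ contribute $O(\mu^{j-2}d^{-1/2})$. The remaining term is $\Theta\cdot(-m)^{j-1}f_m^{(j-1)}(u)$.

In that term, replace $f_m$ by $f_0$, $\sqrt{1-m^2}$ by $1$, and $\xi^2+\chi^2$ by $\chi^2$. These changes cost $O(\mu^{j+1})$. Finally, $(-1)^{j-1}f_0^{(j-1)}=\mathrm{He}_{j-1}f_0$, which proves (4). ∎

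### A.2 Proof of Theorem 2.1

Consider one step from a point $re$, where $r>0$ and $\|e\|=1$. Define $u,\xi,V$ relative to $e$. The new point has component $\rho=r+\eta au$ along $e$. Its norm is
$$r'=\sqrt{\rho^2+\eta^2a^2V},$$
which is positive almost surely. Denote its direction by $e'$.

**Step 1: the null dynamics.** By rotation invariance,
$$\Phi_t(re):=\mathbb E_0[w_t\mid w_0=re]=\big(r+\eta\psi_t(r)\big)e,$$
where
$$\psi_0=0,\qquad\psi_{t+1}(r)=\mathbb E_0\big[au+\psi_t(r')\rho/r'\big].$$
We claim that, uniformly in $r,\eta,d$,
$$|(r\partial_r)^i\psi_t(r)|\le C\qquad(0\le i\le j,\ t\le K).\tag{5}$$

Use $ru\sim\mathcal N(0,r^2)$ as the integration variable, so that $a$ does not depend on $r$. The operator $r\partial_r$ then multiplies the density by a polynomial in $u$, and sends $u$ to $-u$. Consequently,
$$|(r\partial_r)^i\rho|=|r\pm\eta au|\le r'\big(1+2|u|/\sqrt V\big).$$
If (5) holds for $t$, the $i$-th derivative of $\rho\mapsto\psi_t(r')\rho/r'$ is $O((r')^{-i})$. The chain rule now gives (5) for $t+1$.

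**Step 2: local steps barely change the overlap.** We have $\eta|a|/r'\le V^{-1/2}$. Since $1-r'\le|r-1|+\eta|au|$, we also have
$$\frac{\eta|a|}{r'}=\eta|a|+\frac{\eta|a|}{r'}(1-r')\le\eta|a|+\frac{|r-1|+\eta|au|}{\sqrt V}.$$
Together these give
$$\frac{\eta|a|}{r'}\le C\,q(r)\,(1+|y|+|u|+d/V)^3,\qquad q(r)=\min\Big\{\frac1{\sqrt d},\ \eta+\frac{|r-1|}{\sqrt d}\Big\}.\tag{6}$$

Write the actual local iterates as $w_t=r_te_t$, and let $v$ be the tangent at the starting point. Since $\|r_t-1\|_p\le C_p\eta\sqrt d$, we have $\|q(r_t)\|_p\le C_p\bar\eta$ for each fixed $p$. From $r\le r'+\eta|au|$ we get
$$|\langle e',v\rangle|\le|\langle e,v\rangle|+\frac{\eta|a|}{r'}\big(|u|+|\langle x,v\rangle|\big).$$
Put $\mu_t=|\langle e_t,\theta\rangle|+d^{-1/2}$. As $\langle e_0,v\rangle=0$, it follows that
$$\|\langle e_t,v\rangle\|_p\le C_p\bar\eta,\qquad\|\mu_t\|_p\le C_p\mu.\tag{7}$$

**Step 3: telescoping.** Glasgow et al. (2022) bound the iterate bias by telescoping the mean iterate one step at a time. We use the same device to compare with the null dynamics:
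$$\mathbb Ew_K-\Phi_K(w_0)=\sum_{t<K}\mathbb E\big[\Phi_{K-t-1}(w_{t+1})-\Phi_{K-t}(w_t)\big].$$
Note that $\Phi_K(w_0)\perp v$. Conditionally on $w_t$, the $t$-th summand is
$$\eta\,(\mathbb E-\mathbb E_0)\big[ax+\psi(r')e'\big],\qquad\psi=\psi_{K-t-1}.$$

The first part is $(\mathbb E-\mathbb E_0)[ax]=\mathbb E[(y-\mathbb Ey)\sigma'(r_tu)x]$. Expand $\mathbb E[y\mid z]$ in Hermite polynomials. At overlap $m$ one has
$$\mathbb E[\mathrm{He}_l(z)\mid u]=m^l\mathrm{He}_l(u),\qquad\mathbb E[\mathrm{He}_l(z)\xi\mid u]=l\sqrt{1-m^2}\,m^{l-1}\mathrm{He}_{l-1}(u).$$
Hence the first part has norm $O(\mu_t^{k-1})$, and it vanishes if $k=\infty$.

By symmetry, the second part lies in the span of $e_t$ and $\theta$. Its components along $e_t$ and along the tangent at $e_t$ are
$$(\mathbb E-\mathbb E_0)\big[\psi(r')\rho/r'\big]\quad\text{and}\quad\mathbb E\big[\psi(r')(\eta a/r')\,\xi\big].$$
For $i\geq1$, the $i$-th $V$-derivative of $\log r'$ is $O(V^{-i})$. By (5) and (6), Lemma A.1 applies to both components, after dividing the second by $q(r_t)$. They are therefore $O(\mu_t^j)$ and $O(q(r_t)\mu_t^{j-1})$, respectively. If $|\langle e_t,\theta\rangle|>\frac12$, all these bounds hold trivially.

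We conclude that
$$|D(m)|\le C\eta\sum_{t<K}\mathbb E\big[\mu_t^{k-1}+\mu_t^j|\langle e_t,v\rangle|+q(r_t)\mu_t^{j-1}\big],$$
with the first term omitted if $k=\infty$. Hölder's inequality and (7) give the theorem. If $K=1$, then $\psi=\psi_0=0$ and only the first term is present. ∎

### A.3 Proof of Theorem 2.2

Let $\varphi=\cos+\sin$, and define
$$H(t)=\mathbb E\big[t\varphi'(u')\,e^{-t^2\varphi'(u')^2/2}\,\mathrm{He}_{j-1}(u')\big],\qquad\mathcal J_\kappa(b)=\mathbb E\big[H(\kappa(y-b))\,\mathrm{He}_j(z)\big].$$
The next lemma shows that the offset $b$ can always give the bias the useful sign.

**Lemma A.2.** If $k>k^\star$, there are $\kappa>0$ and $b\in\mathbb R$ with $(b-\mathbb Ey)\,\mathcal J_\kappa(b)>0$.

*Proof.* Translate $y$ so that $\mathbb Ey=0$. Consider the signed measure $\nu(A)=\mathbb E[\mathrm{He}_j(z)\mathbf 1_{y\in A}]$. It is nonzero, and $|\nu|$ has a finite second moment. It annihilates affine functions, because $k>j$.

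The function $H$ is bounded, continuous and odd. It is nonzero, since $H'(0)=\mathbb E\varphi^{(j)}(u')=\pm e^{-1/2}$. It belongs to $L^2(\mathbb R)$, since Minkowski's inequality gives
$$\|H\|_2\le C\,\mathbb E\big[|\varphi'(u')|^{-1/2}\,|\mathrm{He}_{j-1}(u')|\big]<\infty.$$

Let $H_\kappa(t)=H(\kappa t)$, so that $\mathcal J_\kappa=-H_\kappa*\nu$. The Fourier transform $\hat\nu$ is nonzero on some interval. The transform $\hat H$ is nonzero on a symmetric set of positive measure, and some dilation of that set meets the interval in positive measure. Hence $\mathcal J_\kappa\not\equiv0$ for some $\kappa>0$. Fix such a $\kappa$.

Suppose that $b\mathcal J_\kappa(b)\le0$ for all $b$. Let $g_\epsilon(b)=be^{-\epsilon^2b^2/2}$ and $I(\epsilon)=\int g_\epsilon\mathcal J_\kappa$. Then $I(\epsilon)\le I(1)<0$ for $0<\epsilon\le1$. On the other hand,
$$I(\epsilon)=\int(H_\kappa*g_\epsilon)\,d\nu,\qquad\|(H_\kappa*g_\epsilon)''\|_\infty\le\|H_\kappa\|_2\,\|g_\epsilon''\|_2=O(\sqrt\epsilon).$$
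Since $\nu$ annihilates affine functions, Taylor's theorem gives $I(\epsilon)=O(\sqrt\epsilon)$. This is a contradiction. ∎

If $k>k^\star$, take $b$ and $\kappa$ from Lemma A.2. If $k=k^\star$, take $b=\mathbb Ey$ and $\kappa=1$.

**The population loss.** Write $s=\|w\|^2$ and $\omega=\langle w,\theta\rangle$. Since $\varphi(u)^2=1+\sin2u$, the population loss is
$$F(w)=\text{const}-\alpha\,e^{-s/2}\,\Gamma(\omega),$$
where
$$\Gamma(\omega)=e^{\omega^2/2}\,\mathbb E[(y-b)\varphi(\omega z)]=\sum_{l\ge0}\pm\,\mathbb E[(y-b)\mathrm{He}_l(z)]\,\frac{\omega^l}{l!}.$$
If $k<\infty$, then $\Gamma(\omega)=\mathbb Ey-b+\gamma_k\omega^k+\cdots$ with $\gamma_k\ne0$. In that case give $\alpha$ the sign $\varsigma$ of $\gamma_k$. If $k=\infty$, then $\Gamma$ is constant and we take $\varsigma=1$. The estimates below are uniform over $0<|\alpha|\le1$.

**An exact formula for the drift.** Put $\eta_0=\kappa/\sqrt d$ and $a_0=(y-b-\alpha\varphi(u))\varphi'(u)$. Then $w_1=w+\varsigma\eta_0a_0x$, and
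$$s_1=(1+\varsigma\eta_0a_0u)^2+\eta_0^2a_0^2V,\qquad\omega_1=m+\varsigma\eta_0a_0z.$$
The second sample is fresh, so $\mathbb Ew_2=w-\eta\nabla F(w)-\eta\,\mathbb E\nabla F(w_1)$. Taking the inner product with $v$ gives
$$D(m)=\varsigma\eta_0\sqrt{1-m^2}\,\Big(e^{-1/2}\Gamma'(m)+\mathbb E\big[e^{-s_1/2}\Gamma'(\omega_1)\big]\Big)-\eta_0^2\,\mathbb E\big[e^{-s_1/2}\Gamma(\omega_1)\,a_0\xi\big].\tag{8}$$

We have $|\Gamma^{(i)}(\omega)|\le C_i(1+|\omega|)^ie^{\omega^2/2}$ and $\omega_1^2\le s_1$. Thus the Taylor remainders of $\Gamma$ at $0$ grow only polynomially after multiplication by $e^{-s_1/2}$. Also, $\|\omega_1-m\|_p=O(m/C_0)$ for $m\ge C_0d^{-1/2}$.

**The gradient term.** If $k<\infty$, the first term of (8) is at least
$$\eta_0\sqrt{1-m^2}\;m^{k-1}\big(e^{-1/2}k|\gamma_k|-O(m+1/C_0)\big).$$
If $k=\infty$, it is zero.

**The bias term.** The second term of (8) equals
$$\eta_0^2\,(b-\mathbb Ey)\,\mathbb E[\Theta\xi]+O(\eta_0^2m^k),\qquad\Theta=a_0e^{-s_1/2}.$$
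If $k=k^\star$, only the error term remains. It is dominated by the gradient term, which alone proves the theorem.

Now let $k>k^\star$. Since $\partial_V^i\Theta=(-\eta_0^2a_0^2/2)^i\,\Theta$, Lemma A.1 applies. As $\alpha\to0$ and $d\to\infty$, the expectation on the right of (4) tends to $e^{-1/2}\mathcal J_\kappa(b)/\kappa$, by dominated convergence. The second term of (8) is therefore
$$\eta_0^2m^{j-1}\left(\frac{e^{-1/2}(b-\mathbb Ey)\mathcal J_\kappa(b)}{\kappa\,(j-1)!}+o(1)+O(m+1/C_0)\right).$$
The leading constant is positive by Lemma A.2. Taking $|\alpha|$ and $m_1$ small and $C_0$ large completes the proof. ∎

## Appendix B. Proofs of the Lower Bounds for FedAvg

We use the Marcinkiewicz–Zygmund inequality in the following form. For independent centered random vectors $Z_l$ in a Hilbert space and $p\ge2$,
$$\Big\|\sum_lZ_l\Big\|_p\le C\sqrt p\,\Big(\sum_l\|Z_l\|_p^2\Big)^{1/2}.\tag{9}$$

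### B.1 Proof of Proposition 3.3

Take $c$ much smaller than $\delta$. Call an event *likely* if it fails with conditional probability at most $\exp(-d^{2c})$ given the past. Since $R\le\exp(d^c)$, a bounded number of likely events per round all hold with probability $1-o(1)$.

Consider a round that starts at $w$ with $|m|\le m_*$. All the bounds we use are invariant under $\theta\mapsto-\theta$, so we may assume $m\ge0$. Put $\tau=\eta/\sqrt M$. Write the server average as
$$Pw+\tau\zeta v+Y,\qquad Y\perp w,v.$$
With sums running over the $MK$ samples of the round,
$$P=1+\frac\eta M\sum a\langle x,w\rangle,\qquad\zeta=\frac1{\sqrt M}\sum a\langle x,v\rangle.$$
Also define $S^2=\frac1M\sum a^2$.

**Step 1: fluctuations.** Apply (9) over the clients, with $p$ of order $d^{2c}$. By Assumption 1 and Markov's inequality, it is likely that
$$|\zeta-\mathbb E\zeta|\le\sqrt\Lambda,\qquad|P-\mathbb EP|\le\tau\sqrt\Lambda.\tag{10}$$

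As $m\to0$, the law of $(y,u)$ tends in total variation to the product law. For the first sample of a client, this gives $\mathbb Ea^2\ge\mathrm{Var}(y)\,\mathbb E\sigma'(u)^2-o(1)$, which is bounded away from zero.

Thus $S^2$ is an average of $M$ i.i.d. nonnegative variables, with mean bounded below and second moment bounded above. By the Paley–Zygmund inequality, there is $c_1>0$ such that
$$I:=\mathbf 1\{S^2\ge c_1\}\quad\text{satisfies}\quad\mathbb EI\ge c_1.$$
If $M\ge\sqrt\Lambda$, the Chernoff bound for the lower tail makes $I=1$ likely.

**Step 2: dilution.** We show that it is likely that
$$\|Y\|\ge\tau S\sqrt d/4.\tag{11}$$
Write $Y=\frac1M\sum_lY_l$ as a sum over clients, and let $\ell_l=\|Y_l\|$. A $(d-2)\times K$ standard Gaussian matrix has least singular value at least $\sqrt d/2$, except with probability $e^{-\Omega(d)}$. Hence it is likely that $\|\ell\|\ge\eta S\sqrt{Md}/2$.

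The vectors $Y_l$ are independent and rotation invariant in $\{w,v\}^\perp$. Given their lengths, we may write $Y_l=\ell_lg_l/\|g_l\|$ with independent standard Gaussian vectors $g_l$. It is likely that $\|\sum_l\ell_lg_l\|/\sqrt d\ge\frac34\|\ell\|$. By (9),
$$\Big\|\sum_lY_l-\frac1{\sqrt d}\sum_l\ell_lg_l\Big\|_p\le\frac{Cp}{\sqrt d}\,\|\ell\|.$$
So it is likely that $\|\sum_lY_l\|\ge\|\ell\|/2$, which gives (11).

**Step 3: the drift.** Let
$$T=\frac{\tau\sqrt d}{P},\qquad T_0=\frac{\tau\sqrt d}{\mathbb EP},\qquad t=\begin{cases}T_0&|T_0|\le1,\\1&\text{otherwise.}\end{cases}$$
Infinite values are interpreted by taking limits. Since $|\mathbb EP|\le1+C\eta$, we have $\bar\eta\sqrt{d/M}\le C|t|$. Theorem 2.1 gives
$$|\mathbb E\zeta|\le C\sqrt M\big(m_*^{k-1}+\bar\eta\,m_*^{k^\star-1}\big).$$
By (A), the first term is at most $Ch/\sqrt R$. Under the three alternatives in (B), the second term is respectively absent, at most $Ch/\sqrt R$, or at most $Ch\bar\eta\sqrt{d/M}$. In every case,
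$$|\mathbb E\zeta|\le Ch\big(R^{-1/2}+|t|\big).\tag{12}$$

It is therefore likely that
$$|\zeta|\le h\Lambda\min\{1,S\}.\tag{13}$$
Indeed, (10) and (12) give $|\zeta|\le Ch+\sqrt\Lambda$. If $M\ge\sqrt\Lambda$, combine this with $I=1$. If $M<\sqrt\Lambda$, the Cauchy–Schwarz inequality gives $|\zeta|\le S\,(\sum\langle x,v\rangle^2)^{1/2}$, which is likely at most $S\Lambda$.

**Step 4: one round.** Let $X=\sqrt d\,|m|$, and let $X^+$ be its value after the round. Put $\zeta'=\sqrt{1-m^2}\,\zeta$. On the likely events, (11) gives
$$X^+\le\frac{|X+T\zeta'|}{\sqrt{1+T^2S^2/16}}.\tag{14}$$
In particular, (13) implies $X^+\le X+4h\Lambda$.

By (10), $|1/T-1/T_0|\le\sqrt{\Lambda/d}$. Hence $|T|\ge|t|/2$, and for a constant $c_2\in(0,1)$,
$$(1+T^2S^2/16)^{-1/2}\le1-c_2t^2I.$$

Now suppose that $X\ge h\Lambda^2$. There are two cases.

- If $|T_0|>1$, then (13) and (14) give $X^+-X\le4h\Lambda-c_2XI$.
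- If $|T_0|\le1$, then $|T-t|\le t^2$ and $X+T\zeta'\ge X/2$. So $X^+-X\le T\zeta'-c_2t^2XI/2$. By (12), (13) and $|t|R^{-1/2}\le t^2+1/R$,
$$T\zeta'\le t(\zeta'-\mathbb E\zeta')+2t^2h\Lambda+Ch/R.$$

Let $\zeta^\circ=(\zeta'-\mathbb E\zeta')\,\mathbf 1\{|\zeta'-\mathbb E\zeta'|\le\sqrt\Lambda\}$. In both cases,
$$X^+-X\le\frac{Ch}R+\Xi,\qquad\Xi:=t\zeta^\circ+t^2h\Lambda\Big(5-\frac{c_2\Lambda}2I\Big).\tag{15}$$

**Step 5: all rounds.** Define $\Xi$ by this formula in every round until $|m|$ first exceeds $m_*$, and set it to zero afterwards. Note that $|\Xi|\le|t|h\Lambda^2$. Let $\lambda=1/(h\Lambda^3)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, conditionally on the past,
$$\mathbb Ee^{\lambda\Xi}\le1+|\mathbb E\zeta^\circ|+\lambda t^2h\Lambda\Big(6-\frac{c_1c_2\Lambda}2\Big)\le1+Ce^{-d^{2c}/2}.$$
The bound on $\mathbb E\zeta^\circ$ follows from (10), the bounded variance of $\zeta$, and Cauchy–Schwarz.

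Apply the maximal inequality for nonnegative supermartingales from each starting round. Except with probability $2Re^{-\Lambda}=o(1)$, every sum of consecutive $\Xi$'s is at most $h\Lambda^4$.

Initially, $X<\Lambda^2$ with probability $1-o(1)$. Consider any round up to and including the first one with $|m|>m_*$. Go back to the last round with $X<h\Lambda^2$, and sum (15) over the later rounds. This gives
$$X\le h\Lambda^2+4h\Lambda+Ch+h\Lambda^4<h\Lambda^5=\sqrt d\,m_*.$$
Hence the overlap never exceeds $m_*$. ∎

### B.2 Proofs of Theorems 3.1 and 3.2

We may assume $\varepsilon<\frac12$. Choose $\delta$ sufficiently small in terms of $\varepsilon$, $k^\star$, and $k$ if it is finite. In each case we apply Proposition 3.3.

**Theorem 3.1.** There are three cases.

- *$k^\star\ge2$, or $(k^\star,k)=(1,2)$.* Here $n^2=d^{\min\{k-1,k^\star\}}$. Take $h=1$, so that $m_*=d^{5\delta-1/2}$. Then (A) and the second alternative of (B) hold.
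- *$k^\star=1$ and $k\ge3$.* Take $h=nd^{-(1+\varepsilon)/2}\ge1$. Then $N\le h^2d$, which is the second alternative of (B). Also $m_*\le n/(d\Lambda)$, so $m_*^{2k-2}\le1/d$ and (A) holds.
- *$k=1$.* Take $h=d^{(1-\varepsilon)/2}$. Then $N\le h^2$, which gives both (A) and (B). ∎

**Theorem 3.2.** In cases 1 and 2, take $h=1$. The bound on $N$ gives (A). Case 1 is the first alternative of (B). In case 2,
$$Mm_*^{k^\star-1}\le d^{1/2-\varepsilon+5\delta k^\star}\le\sqrt d,$$
which is the third alternative.

In case 3, condition (A) is vacuous. Take $h=d^{(1-\varepsilon)/2}$, so that $M\le h\sqrt d$. ∎

## Appendix C. Proofs of the Upper Bounds for FedAvg

### C.1 Proof of Theorem 4.1

Let $m_-=C_0d^{-1/2}$.

**Step 1: growth of the mean.** Theorem 2.2 implies
$$D(m)\ge cm/n\qquad\text{for }m\in[m_-,m_1].$$
For $k=1$, this uses $m\le1$. For $k^\star\ge2$, it uses $m\ge d^{-1/2}$. For $k^\star=1<k$, use the bias term when $m\le n/d$ and the gradient term when $m>n/d$.

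For every unit vector $e$, we have $\|\langle w_2-w,e\rangle\|_8\le Cd^{-1/2}$. Hence $\bar w:=\mathbb Ew_2=Aw+Dv$, with $|A-1|$ and $|D|$ both $O(d^{-1/2})$. For $m\in[m_-,m_1]$, the overlap $m'$ of $\bar w/\|\bar w\|$ satisfies
$$m'=\frac{Am+D\sqrt{1-m^2}}{\sqrt{A^2+D^2}}\ge m+\frac D2\ge(1+4\gamma)m,\qquad\gamma:=\frac c{8n}.$$

**Step 2: finitely many clients.** Write the server average as $\bar w+\|\bar w\|\Delta$. The vector $\Delta$ is centered. By (9), $\|\langle\Delta,e\rangle\|_8\le C/\sqrt{dM}$ for every unit vector $e$, and hence $\|\Delta\|_8\le C/\sqrt M$.

The new overlap is
$$m^+=m'+\Big\langle\Delta,\ \theta-m'\frac{\bar w}{\|\bar w\|}\Big\rangle+O\big(|m'|\,\|\Delta\|^2+|\langle\Delta,\theta\rangle|\,\|\Delta\|+\|\Delta\|^4\big).$$
For $\|\Delta\|\le\frac12$, this is a Taylor expansion. For $\|\Delta\|>\frac12$, the last error term dominates everything else. Take $L\ge1$, so that $M\ge\sqrt d$. Then, from any starting point,
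$$|\mathbb Em^+-m'|\le\frac{C(|m'|+d^{-1/2})}M,\qquad\mathrm{Var}(m^+)\le C\Big(\frac1{dM}+\frac{m'^2}{M^2}\Big).\tag{16}$$
For $L$ large and $m\in[m_-,m_1]$, it follows that $\bar m:=\mathbb Em^+$ satisfies $\bar m\ge(1+3\gamma)m$ and $\bar m\ge m'/2$.

**Step 3: escape.** Let $f(x)=1/\max\{x,m_-\}$. For every real $x$,
$$f(x)\le\frac1{\bar m}-\frac{x-\bar m}{\bar m^2}+\frac{(x-\bar m)^2}{\bar m^2m_-}.$$
For $x\ge m_-$, this follows from the exact expansion of $1/x$ around $\bar m$. For $x<m_-$, the left side is constant and the right side increases as $x$ decreases.

By (16), for $L$ large and $m\in[m_-,m_1]$,
$$\mathbb Ef(m^+)\le\frac{1+C/M}{\bar m}\le(1-\gamma)f(m).$$

The initial overlap lies in $[10m_-,m_1]$ with probability bounded away from zero. Condition on this event, and stop the process when it leaves $[m_-,m_1]$.

By optional stopping, it exits below $m_-$ with probability at most $1/10$. Since $f\ge1$, the probability that it has not exited after $R=\lceil\gamma^{-1}\log d\rceil$ rounds is at most $(1-\gamma)^R\sqrt d=o(1)$. So it exceeds $m_1$ by round $R$ with conditional probability at least $0.9-o(1)$.

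**Step 4: the last iterate.** Consider the martingale whose increments are $m^+-\mathbb Em^+$. By (16), its variance after $R$ rounds is at most
$$CR\Big(\frac1{dM}+\frac1{M^2}\Big)=o(1).$$
By Doob's inequality, it stays $o(1)$ throughout the run with probability $1-o(1)$.

The conditional mean increment of the overlap is always $o(1)$, and it is nonnegative on $[m_-,m_1]$. Hence, after its last visit above $m_1$, the overlap stays above $m_1-o(1)\ge m_1/2$. ∎

### C.2 Proof of Corollary 4.2

Write the matrix of outputs as $W=\theta\,\mathbf m^\top+E$, where $\mathbf m\in\mathbb R^J$ lists the overlaps and $E^\top\theta=0$.

The columns of $E$ have norm at most one. By rotation invariance, their directions are independent and uniform in $\theta^\perp$. For fixed $J$, it follows that $\|E\|_{\mathrm{op}}\le2$ with probability $1-o(1)$.

By Theorem 4.1, $\|\mathbf m\|\ge2/\varepsilon$ with probability at least $1-\varepsilon/2$ once $J$ is large. On these two events,
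$$\|\mathbf m\|=\|W^\top\theta\|\le\|W^\top\hat\theta\|\le|\langle\hat\theta,\theta\rangle|\,\|\mathbf m\|+2,$$
so $|\langle\hat\theta,\theta\rangle|\ge1-\varepsilon$. ∎
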